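\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\dG}{\mathsf{d}_{\mathsf{G}}}
\newcommand{\dd}{\,\mathrm{d}}

\title{A Maximum Principle for Marginals on Large Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a high-dimensional distribution has only local interactions, its low-dimensional marginals are stable under perturbations of the score. Cui, Liu and Tong made this precise by a dimension-independent Wasserstein bound for strongly log-concave graphical models. Their proof differentiates a Langevin flow and analyzes the resulting Dyson series. We give a short proof of the same theorem, with the same constants, that involves no dynamics. A maximum principle, applied to the gradient of the Stein solution on a set of vertices, gains a fixed factor each time the set is enlarged to its neighborhood. The same principle handles diagonally dominant models and marginals over several blocks. With an exponential weight, it also halves the exponent of the condition number in the bound.
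\end{abstract}

\noindent\textbf{Keywords:} Stein's method, maximum principle, graphical models, transport inequalities

\medskip
\noindent\textbf{Mathematics Subject Classification:} 60E15, 60B10, 35B50, 62H22

\section{Introduction}

In a large spatial model, the quantities of interest often involve only a few coordinates. Error bounds for the joint distribution are poorly suited to such quantities, because they add up the errors made at all sites. If the interactions are local, one expects the error in a marginal to be governed by nearby sites, whatever the size of the system.

Cui, Liu and Tong \cite{CLT} proved a theorem of this kind, and this paper gives a simpler proof of it. Their theorem comes down to a gradient bound for an elliptic equation. We obtain that bound from the equation itself, without any formula for its solution.

\subsection{Marginal inequalities via Stein's method}

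Split $x\in\R^d$ into blocks $x=(x_1,\dots,x_K)$ with $x_j\in\R^{d_j}$. For a nonempty set $\cA\subseteq[K]=\{1,\dots,K\}$, let $x_\cA$, $\nabla_\cA$ and $\pi_\cA$ be the corresponding subvector, partial gradient and marginal of a density $\pi$. We write $|\cdot|$ for Euclidean norms and for cardinalities, $\|\cdot\|$ for the operator norm of a matrix, and $\|F\|_\infty$ for the essential supremum of $|F|$. As in \cite{CLT}, $\mathcal{P}_1(\R^d)$ is the set of differentiable probability densities with a finite first moment.

Let $\pi=e^{-V}$ be a positive $C^1$ density that satisfies a Poincar\'e inequality. Its Stein operator is $\sL=\Delta-\nabla V\cdot\nabla$. Given $\cJ\subseteq[K]$ and a $1$-Lipschitz function $\phi$ of $x_\cJ$, the \emph{marginal Stein equation} is
\begin{equation}\label{eq:stein}
\sL u=\psi,\qquad \psi(x):=\phi(x_\cJ)-\E_\pi\phi .
\end{equation}
Note that $|\nabla\psi|\le1$, and that $\nabla_j\psi=0$ for $j\notin\cJ$. By the Lax--Milgram theorem, \eqref{eq:stein} has a unique mean-zero weak solution with $u,\nabla u\in L^2(\pi)$. The weak formulation is $\int\psi v\,\pi=-\int\nabla u\cdot\nabla v\,\pi$, and the choice $v=\zeta/\pi$ gives
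\begin{equation}\label{eq:weak}
\int\psi\zeta\dd x=-\int\nabla u\cdot(\nabla\zeta+\zeta\nabla V)\dd x,\qquad \zeta\in C_c^\infty(\R^d).
\end{equation}

\begin{defn}[$\delta$-locality \cite{CLT}]\label{def:loc}
Such a density $\pi$ is \emph{$\delta$-localized} if, whenever $\cJ$ is a single block and $\phi$ is $1$-Lipschitz, the solution of \eqref{eq:stein} satisfies
\[
\|\nabla u\|_{\infty,1}:=\sum_{j=1}^K\|\nabla_ju\|_\infty\le\delta .
\]
\end{defn}

The main result of \cite{CLT} has two parts. The first is conditional: if $\pi'$ is $\delta$-localized, then every $\pi\in\mathcal{P}_1(\R^d)$ satisfies
\begin{equation}\label{eq:main}
\max_{i\in[K]}\sW_1(\pi_i,\pi_i')\le\delta\,\max_{j\in[K]}\|\nabla_j\log\pi-\nabla_j\log\pi'\|_{L^1(\pi)},
\end{equation}
where $\sW_1$ is the $1$-Wasserstein distance \cite[Theorem 4]{CLT}. The second part supplies a $\delta$ that does not depend on the dimension, for sparse graphical models and for diagonally dominant ones \cite[Theorems 1 and 2]{CLT}. We prove both parts, together with the extension to several blocks \cite[Theorem 5]{CLT}.

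\subsection{Roadmap: proving $\delta$-locality by a maximum principle}

The conditional part is one integration by parts, which we keep. The length and difficulty of the original proof lie in the second part, and this is the part we replace.

Let $H=\nabla^2V$, and suppose that $mI\preceq H\preceq MI$. Differentiating \eqref{eq:stein} along a set $\cA$ of blocks disjoint from $\cJ$ gives
\[
(M-\sL)\nabla_\cA u=\big((MI-H)\nabla u\big)_\cA .
\]
The matrix $MI-H$ has norm at most $M-m$, and it couples $\cA$ only to its graph neighborhood $\cN(\cA)$. The maximum principle therefore yields
\begin{equation}\label{eq:step}
\|\nabla_\cA u\|_\infty\le\Big(1-\frac mM\Big)\|\nabla_{\cN(\cA)}u\|_\infty .
\end{equation}
Applying \eqref{eq:step} to growing balls around $j$ shows that $\nabla_ju$ decays geometrically in the distance from $j$ to $\cJ$. Summing over $j$ gives exactly the constant of \cite{CLT}.

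This replaces the Langevin representation of $u$ and the differentiation of the flow \cite[Lemma 1]{CLT}. It also replaces the Dyson series and its noncommutative polynomial calculus \cite[Lemma 2]{CLT}. The auxiliary summation and matrix comparison lemmas of that paper are not needed either.

Besides Lax--Milgram and the basic calculus of Sobolev functions, we use three textbook facts, none of which concerns locality.
\begin{itemize}
\item[(F1)] For probability measures with finite first moments, $\sW_1(\mu,\mu')$ is the supremum of $\E_\mu\phi-\E_{\mu'}\phi$ over $1$-Lipschitz $\phi$ \cite{Vil}.
\item[(F2)] If $\nabla^2V\succeq mI$ with $m>0$, then the density $e^{-V}$ satisfies a Poincar\'e inequality \cite{BL}. This is used only to make Definition~\ref{def:loc} applicable.
\item[(F3)] If $w\in W^{1,2}_{\rm loc}$ and $\Delta w\in L^2_{\rm loc}$, then $w\in W^{2,2}_{\rm loc}$. If moreover $\Delta w\in L^\infty_{\rm loc}$, then $w\in C^1$ \cite[Chapters 4 and 8]{GT}.
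\end{itemize}
Section~\ref{sec:loc} states the locality theorems and Section~\ref{sec:err} the marginal inequalities. Complete proofs are in the appendices.

\subsection{Related estimates of locality}

The use of Stein's method for dimension-independent marginal errors comes from Flock, Liu, Dong and Tong \cite{FLDT}, who treat a diagonally dominant imaging problem. As far as we recall, their gradient estimate also rests on a maximum principle, and we claim no new idea in the diagonally dominant case. The definitions, and the conclusions of Theorems~\ref{thm:graph}--\ref{thm:margin} below, are due to \cite{CLT}. A covariance bound with the decay rate in \eqref{eq:step} appears in \cite{GLMRT}.

In statistical mechanics, Helffer and Sj\"ostrand \cite{HS} differentiated the equation $\sL u=\psi$ and applied a maximum principle to $\nabla u$ in order to bound correlations; see also \cite{Sj,Lo}. We borrow that idea. The decay estimates in \cite{HS,Lo} assume bounds on the Hessian in weighted norms. An $L^2$ counterpart of our inequality \eqref{eq:row} is the directional Poincar\'e inequality of Menz and Otto \cite[Theorem 2.7]{Menz}. We prove the maximum principle by Stampacchia's classical truncation method.

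In numerical linear algebra, the inverse of a band matrix is shown to decay by polynomial approximation \cite{DMS}. The shift $MI-H$ is the simplest instance of this, and it is also present in \cite{CLT}. In sampling, Chen, Cheng, Niles-Weed and Weare \cite{CCNW} control marginal bias through multistep couplings, and Lacker and Zhou \cite{LZ} do so through a hierarchy of entropy inequalities over growing neighborhoods. Our contribution is the observation that the shift, combined with the maximum principle on a \emph{set} of blocks, gives the closed recursion \eqref{eq:step}, and that this recursion proves the theorem at full strength.

\section{Two classes of $\delta$-localized distributions}\label{sec:loc}

In this section $\pi=e^{-V}$ is strongly log-concave, and $u$ solves \eqref{eq:stein} for an arbitrary nonempty $\cJ\subseteq[K]$ and an arbitrary $1$-Lipschitz $\phi$. The potential $V$ is twice differentiable, and its Hessian $H=(H_{jk})_{j,k\in[K]}$ is locally bounded. This covers every $C^2$ potential and every potential with a bounded Hessian.

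\subsection{Gradient of the solution to the marginal Stein equation}

We let $\sL$ act on vector fields componentwise. The first lemma says that \eqref{eq:stein} may be differentiated.

\begin{lem}\label{lem:diff}
The gradient $\nabla u$ belongs to $W^{2,2}_{\rm loc}$, and almost everywhere
\begin{equation}\label{eq:diff}
\sL\nabla u=H\nabla u+\nabla\psi .
\end{equation}
\end{lem}

A smooth field $F$ satisfies $F\cdot\sL F\le0$ at any maximum point of $|F|$. The second lemma is a version of this fact that does not require a maximum to exist.

\begin{lem}[Maximum principle]\label{lem:max}
Let $F\in W^{2,2}_{\rm loc}(\R^d;\R^n)$ with $|F|\in L^2(\pi)$, and let $\lambda>0$ and $b\ge0$. If
\[
F\cdot\sL F\ge\lambda|F|^2-b|F|\quad\text{almost everywhere},
\]
then $\|F\|_\infty\le b/\lambda$.
\end{lem}

\noindent Both lemmas are proved in Appendix~\ref{app:lem}.

\medskip
Taking $F=\nabla u$, $\lambda=m$ and $b=1$ recovers the familiar Stein factor bound (cf.\ \cite{MG}):
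\begin{equation}\label{eq:global}
H\succeq mI\quad\Longrightarrow\quad\|\nabla u\|_\infty\le 1/m .
\end{equation}
In particular $\Delta u=\nabla V\cdot\nabla u+\psi$ is locally bounded. Hence $u\in C^1$ by (F3), and the gradient bounds below hold at every point.

\subsection{Sparse graphical models}

Let $\mathsf{G}$ be an undirected graph on $[K]$, with path distance $\dG$ (infinite between different components). Write
\[
\cN(j;q)=\{k:\dG(j,k)\le q\},\qquad \cN(\cA)=\{k:\dG(k,\cA)\le1\}.
\]
We call $\mathsf{G}$ a \emph{dependency graph} of $\pi$ if $H_{jk}\equiv0$ whenever $\dG(j,k)>1$. This is the Markov property of $\pi$, expressed through its Hessian.

\begin{defn}[Graph locality \cite{CLT}]
Let $S,\nu$ be positive integers. The graph $\mathsf{G}$ is \emph{$(S,\nu)$-local} if $|\cN(j;q)|\le1+Sq^\nu$ for every vertex $j$ and every integer $q\ge0$.
\end{defn}

\begin{thm}\label{thm:graph}
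Let $\pi$ have an $(S,\nu)$-local dependency graph, and let $mI\preceq H(x)\preceq MI$ for all $x$, where $0<m\le M<\infty$. Put $\kappa=M/m$. Then
\begin{equation}\label{eq:decay}
\|\nabla_ju\|_\infty\le\frac1m\Big(1-\frac1\kappa\Big)^{\dG(j,\cJ)}\quad(j\in[K]),
\qquad
\|\nabla u\|_{\infty,1}\le\frac{S\,\nu!\,\kappa^\nu}{m}\,|\cJ| .
\end{equation}
In particular, $\pi$ is $\delta$-localized with $\delta=S\,\nu!\,\kappa^\nu/m$.
\end{thm}

\noindent Here $\theta^0=1$ and $\theta^\infty=0$ for $\theta\in[0,1)$. See Appendix~\ref{app:graph} for the proof.

\begin{rem}
It matters that \eqref{eq:step} uses the Euclidean norm over a whole set of blocks. Estimating the neighbors one at a time would bring in the row sums of $\|H_{jk}\|$ and would require weak interactions. On sets, only the operator norm of $MI-H$ enters, and this is always smaller than $M$.
\end{rem}

\subsection{Diagonally dominant models}

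When the interactions are weak, single blocks suffice and no sparsity is needed.

\begin{thm}\label{thm:diag}
Let $c>0$, and let $A\in\R^{K\times K}$ be symmetric with nonnegative entries. Suppose that for all $x$ and $j$,
\[
H_{jj}(x)\succeq A_{jj}I,\qquad \|H_{jk}(x)\|\le A_{jk}\quad(k\ne j),\qquad \sum_{k\ne j}A_{jk}+c\le A_{jj}.
\]
Then $\|\nabla u\|_{\infty,1}\le|\cJ|/c$. In particular, $\pi$ is $\delta$-localized with $\delta=1/c$.
\end{thm}

\noindent The proof, in Appendix~\ref{app:diag}, also checks that these hypotheses imply strong log-concavity.

\subsection{A weighted-norm perspective on $\delta$-locality}

The next result is not needed for the theorem of \cite{CLT}. It applies Lemma~\ref{lem:max} once more, now with an exponential weight as in \cite{CT,HS}, and improves the constant of Theorem~\ref{thm:graph} whenever $\kappa^\nu>4$.

\begin{prop}\label{prop:sqrt}
Under the hypotheses of Theorem~\ref{thm:graph}, $\|\nabla u\|_{\infty,1}\le 2S\,\nu!\,\kappa^{\nu/2}\,|\cJ|/m$.
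\end{prop}

\noindent See Appendix~\ref{app:sqrt} for the proof.

\section{Marginal errors of $\delta$-localized approximations}\label{sec:err}

We now state the marginal inequalities. The structural hypotheses fall on the approximation $\pi'$, and the target $\pi$ is arbitrary.

\begin{thm}\label{thm:margin}
Let $\pi,\pi'\in\mathcal{P}_1(\R^d)$, and put $\varepsilon=\max_{j\in[K]}\|\nabla_j\log\pi-\nabla_j\log\pi'\|_{L^1(\pi)}$.
\begin{enumerate}
\item[\rm(1)] If $\pi'$ is $\delta$-localized, then $\max_{i\in[K]}\sW_1(\pi_i,\pi'_i)\le\delta\,\varepsilon$.
\item[\rm(2)] If $\pi'$ satisfies the hypotheses of Theorem~\ref{thm:graph} or of Theorem~\ref{thm:diag}, then for every nonempty $\cJ\subseteq[K]$,
\[
\sW_1(\pi_\cJ,\pi'_\cJ)\le\delta\,|\cJ|\,\varepsilon,
\]
with $\delta=S\,\nu!\,\kappa^\nu/m$ or $\delta=1/c$, respectively.
\end{enumerate}
\end{thm}

\noindent The proof is in Appendix~\ref{app:margin}. By Proposition~\ref{prop:sqrt}, the same proof also allows $\delta=2S\,\nu!\,\kappa^{\nu/2}/m$ in the graphical case.

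\section{Conclusion}

The dimension-independent marginal bound of Cui, Liu and Tong follows from one maximum principle for the differentiated Stein equation. Applied to all blocks, the principle gives the usual Stein factor. Applied to graph balls, it gives locality of sparse models, and applied to single blocks, it gives locality under diagonal dominance. We have not revisited the time-dependent semigroup estimates or the two applications in \cite{CLT}. Our argument, like theirs, relies on strong log-concavity.

\appendix
\renewcommand{\thesection}{S\arabic{section}}
\numberwithin{equation}{section}

\section{Proofs of the theorems}

Throughout the appendices, $\chi_R\in C_c^\infty(\R^d)$ is a cutoff with $0\le\chi_R\le1$, $\chi_R(x)=1$ for $|x|\le R$, and $|\nabla\chi_R|\le1/R$.

\subsection{Proof of Theorem~\ref{thm:graph}}\label{app:graph}

\begin{proof}
Put $\theta=1-m/M$ and $a(\cA)=\|\nabla_\cA u\|_\infty$. By \eqref{eq:global}, $a(\cA)\le1/m$ for every $\cA$.

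The matrix $B=MI-H$ satisfies $\|B\|\le M-m$, and $B_{jk}=0$ when $\dG(j,k)>1$. Hence $(B\nabla u)_\cA$ involves only $\nabla_{\cN(\cA)}u$, and its norm is at most $b:=(M-m)\,a(\cN(\cA))$. If $\cA\cap\cJ=\emptyset$, then $\nabla_\cA\psi=0$, so by \eqref{eq:diff} the field $F=\nabla_\cA u$ satisfies
\[
F\cdot\sL F=M|F|^2-F\cdot(B\nabla u)_\cA\ge M|F|^2-b|F| .
\]
Lemma~\ref{lem:max} gives $a(\cA)\le\theta\,a(\cN(\cA))$, which is \eqref{eq:step}. The ball $\cN(j;q)$ is disjoint from $\cJ$ for $q<\dG(j,\cJ)$, and its neighborhood is $\cN(j;q+1)$. Therefore
\[
\|\nabla_ju\|_\infty\le\theta^n a(\cN(j;n))\le\theta^n/m\qquad\text{for every integer }0\le n\le\dG(j,\cJ).
\]
This is the first bound in \eqref{eq:decay}.

To sum it, use $\theta^n=(1-\theta)\sum_{q\ge n}\theta^q$ and $1+Sq^\nu\le S(q+1)\cdots(q+\nu)$. For any $\theta\in[0,1)$,
\begin{equation}\label{eq:count}
\begin{split}
\sum_j\theta^{\dG(j,\cJ)}&=(1-\theta)\sum_{q\ge0}\theta^q\,\Big|\bigcup_{i\in\cJ}\cN(i;q)\Big|\\
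&\le S|\cJ|(1-\theta)\sum_{q\ge0}(q+1)\cdots(q+\nu)\,\theta^q=\frac{S\,\nu!\,|\cJ|}{(1-\theta)^\nu},
\end{split}
\end{equation}
because the last series is the $\nu$-th derivative of the geometric series. Since $1-\theta=1/\kappa$, the second bound in \eqref{eq:decay} follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:diag}}\label{app:diag}

\begin{proof}
By the symmetry of $A$ and the inequality $2|z_j||z_k|\le|z_j|^2+|z_k|^2$,
\[
z\cdot Hz\ge\sum_j\Big(A_{jj}-\sum_{k\ne j}A_{jk}\Big)|z_j|^2\ge c|z|^2 .
\]
So $\pi$ is strongly log-concave, and the numbers $a_j=\|\nabla_ju\|_\infty$ are finite by \eqref{eq:global}. By \eqref{eq:diff}, the field $F=\nabla_ju$ satisfies $\sL F=H_{jj}F+\sum_{k\ne j}H_{jk}\nabla_ku+\nabla_j\psi$. Lemma~\ref{lem:max} with $\lambda=A_{jj}$ gives
\begin{equation}\label{eq:row}
A_{jj}a_j\le\sum_{k\ne j}A_{jk}a_k+\mathbf{1}_{\{j\in\cJ\}} .
\end{equation}
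Summing over $j$ and using $\sum_{j\ne k}A_{jk}\le A_{kk}-c$, we obtain $c\sum_ka_k\le|\cJ|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:margin}}\label{app:margin}

\begin{proof}
This is the standard Stein argument, as in \cite{CLT}. We may assume $\varepsilon<\infty$. Write $\pi'=e^{-V}$, and let $u$ solve \eqref{eq:stein} for $\pi'$, taking $\cJ=\{i\}$ in case (1). Then $\|\nabla u\|_{\infty,1}\le\delta|\cJ|$, by Definition~\ref{def:loc} in case (1) and by Theorem~\ref{thm:graph} or~\ref{thm:diag} in case (2).

Put $s=\nabla\log\pi-\nabla\log\pi'$ on $\{\pi>0\}$ and $s=0$ elsewhere. Since $\nabla\pi$ vanishes at the zeros of $\pi$, we have $\nabla\pi+\pi\nabla V=\pi s\in L^1$. Thus $\pi$ is everywhere differentiable with a locally integrable gradient, so $\pi\in W^{1,1}_{\rm loc}$ (apply \cite[Theorem 7.21]{Rud} on almost every coordinate line). As $\nabla u$, $\nabla V$ and $\psi$ are locally bounded, \eqref{eq:weak} extends by mollification to $\zeta=\chi_R\pi$:
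\[
\int\chi_R\,\psi\,\pi\dd x=-\int\chi_R\,(\nabla u\cdot s)\,\pi\dd x-\int(\nabla u\cdot\nabla\chi_R)\,\pi\dd x .
\]
The last term is $O(1/R)$, and $\psi\in L^1(\pi)$ because $\pi$ has a finite first moment. Letting $R\to\infty$,
\[
\E_\pi\phi-\E_{\pi'}\phi=-\sum_j\E_\pi[\nabla_ju\cdot s_j]\le\|\nabla u\|_{\infty,1}\,\varepsilon\le\delta\,|\cJ|\,\varepsilon .
\]
Take the supremum over $\phi$ and use (F1).
\end{proof}

\section{Proofs of the lemmas}\label{app:lem}

\subsection{Proof of Lemma~\ref{lem:diff}}

\begin{proof}
By \eqref{eq:weak}, $\Delta u=\nabla V\cdot\nabla u+\psi$ in the sense of distributions. The right-hand side is in $L^2_{\rm loc}$, so $u\in W^{2,2}_{\rm loc}$ by (F3). Since $\nabla V$ and $\psi$ are locally Lipschitz, we may now differentiate the equation in any coordinate $\alpha$:
\[
\Delta\partial_\alpha u=\nabla V\cdot\nabla\partial_\alpha u+(H\nabla u)_\alpha+\partial_\alpha\psi\in L^2_{\rm loc}.
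\]
This is \eqref{eq:diff}, and (F3) gives $\partial_\alpha u\in W^{2,2}_{\rm loc}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:max}}

\begin{proof}
Let $r=|F|$, so that $r\nabla r=\sum_\alpha F_\alpha\nabla F_\alpha$ and $|\nabla r|^2\le|\nabla F|^2:=\sum_\alpha|\nabla F_\alpha|^2$. Fix $\tau>b/\lambda$ and write $\chi=\chi_R$. We test against the compactly supported $W^{1,2}$ field
\[
G=\chi^2\,(1-\tau/r)_+\,F .
\]
Both $G$ and $\nabla G$ vanish almost everywhere on $\{r\le\tau\}$. On $\{r>\tau\}$, the hypothesis gives
\[
G\cdot\sL F\ge\chi^2(r-\tau)(\lambda r-b)\ge\lambda\chi^2(r-\tau)^2,
\]
and the product rule gives
\begin{align*}
\sum_\alpha\nabla G_\alpha\cdot\nabla F_\alpha
&=\chi^2\Big(1-\frac\tau r\Big)|\nabla F|^2+\chi^2\,\frac\tau r\,|\nabla r|^2+2\chi(r-\tau)\nabla\chi\cdot\nabla r\\
&\ge\chi^2|\nabla r|^2-2\chi r\,|\nabla\chi|\,|\nabla r|\;\ge\;-r^2|\nabla\chi|^2 .
\end{align*}
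Integrating by parts,
\[
\lambda\int\chi^2(r-\tau)_+^2\,\pi\dd x\le\int G\cdot\sL F\,\pi\dd x=-\int\sum_\alpha\nabla G_\alpha\cdot\nabla F_\alpha\,\pi\dd x\le\frac1{R^2}\int r^2\pi\dd x .
\]
Letting $R\to\infty$ shows that $r\le\tau$ almost everywhere. Finally let $\tau\downarrow b/\lambda$.
\end{proof}

\section{Proof of Proposition~\ref{prop:sqrt}}\label{app:sqrt}

\begin{proof}
Theorem~\ref{thm:graph} covers $\kappa=1$, so let $\kappa>1$. Put $\rho=1-\kappa^{-1/2}$ and $\ell_j=\min\{\dG(j,\cJ),K\}$. Then $|\ell_j-\ell_k|\le1$ whenever $H_{jk}\ne0$. Let $D$ and $\Sigma$ be the diagonal matrices that multiply block $j$ by $\rho^{-\ell_j}$ and by $(-1)^{\ell_j}$, respectively.

The matrix $H^{\rm odd}=\frac12(H-\Sigma H\Sigma)$ consists of the blocks of $H$ with $|\ell_j-\ell_k|=1$. Since $\Sigma$ is orthogonal, $H^{\rm odd}\succeq-\frac12(M-m)I$. The symmetric part of $DHD^{-1}$ is therefore
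\[
H+\Big(\frac{\rho+\rho^{-1}}2-1\Big)H^{\rm odd}\succeq\Big(m-\frac{(M-m)(1-\rho)^2}{4\rho}\Big)I=m\Big(1-\frac{1+\kappa^{-1/2}}4\Big)I\succeq\frac m2I .
\]
As $D\nabla\psi=\nabla\psi$, the field $F=D\nabla u$ satisfies $\sL F=DHD^{-1}F+\nabla\psi$ by \eqref{eq:diff}. Lemma~\ref{lem:max} with $\lambda=m/2$ and $b=1$ gives $\|F\|_\infty\le2/m$. Hence
\[
\|\nabla_ju\|_\infty\le\frac2m\,\rho^{\dG(j,\cJ)}
\]
when $\dG(j,\cJ)$ is finite. For the remaining $j$, we have $\nabla_ju=0$ by \eqref{eq:decay}. Now apply \eqref{eq:count} with $\theta=\rho$.
\end{proof}

\end{document}
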